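# Optimal Sparse Detection and Regression over Networks using Foster's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an activation that starts at $k$ of the $n$ vertices of a network and is seen through the network in Gaussian noise. This is sparse linear regression in which the covariance of the design is an inverse Laplacian or, more generally, that of a walk-summable Gaussian graphical model. Such designs can be arbitrarily ill-conditioned, and efficient methods were known only under further assumptions such as small treewidth. We prove that on every graph, with any weights, the minimax rates are those of an orthogonal design: $k\log(1+\sqrt n/k)$ for detection and $k\log(en/k)$ for prediction. Both are attained in polynomial time. The proof applies Foster's theorem to the network reduced to the unknown support. As a consequence, every walk-summable model whose nonzero partial correlations have size at least $\kappa$ can be learned in polynomial time from $O(\kappa^{-2}\log n)$ samples, which is optimal. If interactions among three vertices are allowed, the regression problem becomes as hard as it is for an arbitrary known covariance.

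## 1 Introduction

This paper is about finding a sparse activation in a network when different vertices leave nearly collinear signatures. Currents injected at two nearby nodes look alike, and so do two nearby change points or two neighboring sites of a random field. Exhaustive search is insensitive to this collinearity, but it takes time $n^k$.

Sharpnack, Krishnamurthy and Singh [21] sought detectors that are both fast and provably near-optimal on general graphs. They used two tools: a Haar basis obtained by recursively splitting a tree, and the theory of effective resistances. In sparse regression, recursive splitting works only when the treewidth is small [13]. We show that the electrical argument has no such limit.

### 1.1 Contributions

Our main result (Theorem 11) is that a network design, however ill-conditioned, is no harder than an orthogonal one. We first show that it is also no easier (Section 2). We then give procedures for detection, prediction and support recovery that only search over small sets of columns (Section 3). For networks, pairs of columns are enough, even when the graph is unknown and only $O(k\log(en/k))$ random rows are observed (Section 4). Finally, we apply the result to piecewise constant signals, to fields with hidden factors, and to learning graphical models, where it closes a gap between efficient and exhaustive methods left in [12] (Section 5).

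### 1.2 Problem Setup

Let $V$ be a set of $n\ge2$ vertices. We observe a matrix $X\in\mathbb R^{N\times V}$ with columns $X_i$, and
$$y=X\beta+\xi,\qquad \xi\sim N(0,\sigma^2I),\qquad \|\beta\|_0\le k,$$
where $1\le k\le n$.

A matrix has *factor width* at most $q$ if it is a sum of matrices $bb^\top$ with $\|b\|_0\le q$ [4]. We call a positive definite $\Sigma$ a *network covariance* if $\Sigma^{-1}$ has factor width at most two. These are the covariances of walk-summable Gaussian models [4, 17]. They include:

- the inverse of every grounded weighted Laplacian;
- every positive definite matrix with a diagonally dominant inverse;
- every attractive (MTP$_2$) Gaussian covariance.

The design is *exact* if $X^\top X=N\Sigma$. For example, let $\nabla$ be the weighted incidence matrix of a connected graph with one vertex grounded, and let $L=\nabla^\top\nabla$. Measuring the edge flow produced by sources $\beta$ gives $X=\nabla L^{-1}$, for which $X^\top X=L^{-1}$. The design is *random* if its rows are independent $N(0,\Sigma)$ vectors, independent of $\xi$. Our procedures are given neither $\Sigma$ nor the graph.

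Write $\|b\|_\Sigma^2=b^\top\Sigma b$. The prediction error of an estimate is $\|\hat\beta-\beta\|_\Sigma^2$. In detection, $\sigma$ is known and we test
$$H_0:\ \beta=0\qquad\text{against}\qquad H_1:\ \|\beta\|_0\le k,\quad N\|\beta\|_\Sigma^2\ge\mu^2 .$$
The risk of a possibly randomized test is its type I error plus its largest type II error. The rates for an orthogonal design are
$$\psi(k)=k\log(1+\sqrt n/k),\qquad \varphi(k)=k\log(en/k).$$

For $T\subseteq V$, let $K_T=X_T^\top X_T$, let $P_T$ be the orthogonal projection onto the span of the columns in $T$, and let $f(T)=\|y-P_Ty\|^2$. The letters $c,C$ denote positive absolute constants, and $\delta\in(0,1/2)$. Running times count arithmetic operations.

### 1.3 Related Work

The detection problem of [21] was pursued further in [9, 22]. On a path it is sparse regression with a network design, and there the Lasso already misses the optimal rate by a polynomial factor [9].

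The closest work is by Kelner, Koehler, Meka and Rohatgi [13]. They use a Haar-type preconditioner to obtain nearly optimal rates when the dependency graph is known and has small treewidth. They also show that every graph of large treewidth carries a model on which all preconditioned Lasso programs fail. Later results cover a few outlying eigenvalues [14], diagonal plus low-rank covariances [15] and random supports [5]. The idea of seeking a small dictionary that correlates with every sparse signal appears in [14]. To our knowledge, no efficient method with the optimal rate was known for general attractive designs, or even for free fields on a planar grid with arbitrary conductances.

Our estimators are forward-backward searches. Earlier analyses of greedy and local search depend on a restricted condition number or a submodularity ratio [1, 7, 24], and [16] gives evidence that the dependence on the condition number is unavoidable for general matrices. Kelner, Koehler, Meka and Moitra [12] used electrical arguments to remove it when the response is itself a vertex of a walk-summable model. We allow an arbitrary response.

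Star-mesh elimination, Foster's theorem [10], and the decomposition of the identity by effective resistances [19] are classical or well known. Our test extends the thresholded chi-square tests used for orthogonal designs [6].

## 2 Universal Lower Bound

A nearly singular design might be expected to have fewer effective parameters. For networks this does not happen once $k\ge2$.

**Theorem 1.** *Let $\Sigma$ be a network covariance and let $k\ge2$.*

*(a) For the exact design, every test has risk at least $1/2$ if $\mu^2\le c\sigma^2\psi(k)$.*

*(b) For both designs, every estimator has $\sup_{\|\beta\|_0\le k}\mathbb E\|\hat\beta-\beta\|_\Sigma^2\ge c\sigma^2\varphi(k)/N$.*

*Proof.* We use the following selection theorem.

**Lemma 2** (Vershynin [20]). *There is an absolute $c_0\in(0,1)$ with the following property. If $\sum_a v_av_a^\top=I_n$, then there are $p\ge c_0n$ of the vectors $v_a/\|v_a\|$ whose Gram matrix has spectrum in $[c_0,1/c_0]$.*

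Write $\Sigma^{-1}=\sum_ab_ab_a^\top$ with 2-sparse $b_a$, and apply the lemma to $v_a=\Sigma^{1/2}b_a$. We obtain an $n\times p$ matrix $B$ with 2-sparse columns and
$$c_0I\preceq B^\top\Sigma B\preceq c_0^{-1}I .$$
Let $m=\min(\lfloor k/2\rfloor,p)$, so that $ck\le m\le k$. If $\theta\in\mathbb R^p$ is $m$-sparse, then $\beta=B\theta/\sqrt N$ is $k$-sparse.

For (a), let $W=XB/\sqrt N$ and $z\sim N(\theta,c_0\sigma^2I_p)$. Adding independent $N(0,\sigma^2(I-c_0WW^\top))$ noise to $Wz$ produces a vector with the law of $y$. So every test based on $y$ gives a test based on $z$. No test based on $z$ has risk below $1/2$ against the $m$-sparse vectors with $\|\theta\|^2\ge c\sigma^2m\log(1+\sqrt p/m)$ [2, 6]. This quantity is at least a constant times $\sigma^2\psi(k)$, and $N\|\beta\|_\Sigma^2\ge c_0\|\theta\|^2$.

For (b), take $m$ disjoint blocks of $\lfloor p/m\rfloor$ coordinates, and place one entry $\pm h$ in each block. The Gilbert-Varshamov bound gives a family $\mathcal P$ of such vectors with $\log|\mathcal P|\ge cm\log(ep/m)$ and pairwise squared distances in $[mh^2/4,\,4mh^2]$. For either design, the Kullback-Leibler divergence between two of the resulting laws is
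$$\frac{N\|\beta-\beta'\|_\Sigma^2}{2\sigma^2}\le\frac{2mh^2}{c_0\sigma^2}.$$
Take $h^2$ to be a small constant times $\sigma^2\log(ep/m)$. Fano's inequality, in the form valid for two or more hypotheses [3], gives an expected error of at least $cmh^2/N$, which is of order $\sigma^2\varphi(k)/N$. ∎

## 3 Searching over Small Sets of Columns

In this section $X$ is a fixed matrix. We place no condition on its eigenvalues, and assume instead that its inverse Gram matrices are close to having small factor width.

**Definition 3.** $X$ has *width $(q,\alpha)$ up to size $s$* if, for every $U\subseteq V$ with $|U|\le s$, the matrix $K_U$ is invertible and some $L_U$ of factor width at most $q$ satisfies
$$K_U^{-1}\preceq L_U\preceq\alpha K_U^{-1}.$$

Throughout, $\gamma=q\alpha$. The largest gain from inserting at most $q$ columns into $T$ is
$$g(T)=\max_{|Q|\le q}\,\bigl(f(T)-f(T\cup Q)\bigr).$$
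The key lemma says that a small insertion always captures a proportional share of a large one.

**Lemma 4.** *Let $X$ have width $(q,\alpha)$ up to size $s$. If $T\subseteq U$ and $|U|\le s$, then for every $y$,*
$$f(T)-f(U)\le\alpha\,|U\setminus T|\,g(T).$$

*Proof.* Let $D=U\setminus T$, $Z=(I-P_T)X_D$ and $H=Z^\top Z$. By block inversion, $H^{-1}=(K_U^{-1})_{DD}$. The matrix $L=(L_U)_{DD}$ therefore satisfies $H^{-1}\preceq L\preceq\alpha H^{-1}$, and $L=\sum_ab_ab_a^\top$ with $q$-sparse $b_a$.

The vector $Zb_a$ lies in the range of $P_{T\cup\operatorname{supp}b_a}-P_T$. Hence $\langle Zb_a,y\rangle^2\le\|Zb_a\|^2g(T)$, and
$$f(T)-f(U)=y^\top ZH^{-1}Z^\top y\le\sum_a\langle Zb_a,y\rangle^2\le g(T)\operatorname{tr}(HL)\le\alpha|D|\,g(T).\qquad∎$$

The next lemma is the counterpart for deletions. It and the remaining results of this section are proved in Appendix A.

**Lemma 5.** *Let $X$ have width $(q,\alpha)$ up to size $s$, and let $|W\cup S|\le s$. Write $P_Sy=X\tilde\beta$ with $\tilde\beta$ supported on $S$. Let $d_i$ be the distance from $X_i$ to the span of the other columns in $W\cup S$. If removing any one element of $W$ increases $f$ by at least $\lambda\ge0$, then*
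$$\gamma\|P_Wy-P_Sy\|^2\ \ge\ \lambda\bigl(|W\setminus S|-\gamma|S\setminus W|\bigr)+\sum_{i\in S\setminus W}\tilde\beta_i^2d_i^2 .$$

For detection, we measure how far $y$ is from the vectors that correlate with no small set of columns. We call this procedure *DistanceTest*.

1. Let $\mathcal K=\{z\in\mathbb R^N:\|P_Qz\|^2\le16q\sigma^2\psi(k)/k\text{ for all }|Q|\le q\}$, and let $\Lambda(y)=\min_{z\in\mathcal K}\|y-z\|^2$.
2. Draw an independent $\xi'\sim N(0,\sigma^2I)$, and reject if $\Lambda(y)>\Lambda(\xi')+10\sigma^2\psi(k)/\sqrt\delta$.

The test solves two convex programs with $O(n^q)$ quadratic constraints. The proof tolerates an additive error of $\sigma^2\psi(k)/20$ in each.

**Theorem 6.** *DistanceTest has type I error at most $\delta$. If $X$ has width $(q,\alpha)$ up to size $k$, its type II error is at most $2\delta$ at every $k$-sparse $\beta$ with*
$$\|X\beta\|/\sigma\ \ge\ \bigl(8\sqrt\gamma+5\delta^{-1/4}\bigr)\sqrt{\psi(k)}+2\sqrt{2\log(1/\delta)} .$$

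For prediction, fix a tolerance $\eta>0$ and set $t=\lceil13\gamma^2(k+q)\rceil$. We call the following procedure *Exchange*.

1. Let $T_0$ be the single column that minimizes $f$, and let $J=\lceil6\alpha k\log(1+f(T_0)/\eta)\rceil$.
2. For $0\le j<3J$, insert into $T_j$ a set $Q$ attaining $g(T_j)$. While more than $t$ columns remain, delete the one whose removal increases $f$ least. Call the result $T_{j+1}$.
3. Return the set $\hat T$ among $T_0,\dots,T_{3J}$ that minimizes $f+kg$, and the least squares fit $\hat\beta$ on it.

Each round solves $O(n^q+qt)$ least squares problems.

**Theorem 7.** *If $X$ has width $(q,\alpha)$ up to size $3t$, then for every $y$ we have $|\hat T|\le t$ and*
$$f(\hat T)\le\min_{|S|\le k}f(S)+\eta .$$

**Corollary 8.** *Under the same condition, let $y=x+\xi$ with $x\in\mathbb R^N$ arbitrary. With probability at least $1-\delta$,*
$$\|X\hat\beta-x\|\le\min_{\|b\|_0\le k}\|Xb-x\|+C\sigma\sqrt{t\log(en/k)+\log(1/\delta)}+\sqrt\eta .$$

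To recover the support, we start from $T=\hat T$ and run *Polish* with a penalty $\lambda$.

1. If deleting some column increases $f$ by less than $\lambda$, delete it and repeat this step.
2. If $g(T)>2q\lambda$, insert a set attaining $g(T)$ and go to step 1. Otherwise return $T$.

**Theorem 9.** *Let $X$ have width $(q,\alpha)$ up to size $3t$, and put $\lambda_0=4\sigma^2\log(3n/\delta)$. With probability at least $1-2\delta$, the following holds for all $\lambda\ge\max(4\gamma\lambda_0,\eta)$. If*
$$\beta_i^2\,\|(I-P_U)X_i\|^2\ge9\gamma^2\lambda\qquad\text{whenever }\beta_i\ne0,\ \ i\notin U,\ \ |U|<3t,$$
*then Polish returns $\operatorname{supp}\beta$ after $O(t)$ moves.*

A condition of this kind is needed. If the left side is much smaller than $\sigma^2$, then $\beta$ cannot be distinguished from a $(k+3t)$-sparse vector that vanishes at $i$.

## 4 Network Designs

We now show that networks satisfy Definition 3 with $q=2$. Single columns would not do, because the difference of two nearly parallel unit columns is nearly orthogonal to both.

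### 4.1 Reduced Networks and Effective Resistance

**Lemma 10.** *Every principal submatrix $\Sigma_U$ of a network covariance is a network covariance.*

*Proof.* The form $x_U^\top\Sigma_U^{-1}x_U$ is the minimum of $x^\top\Sigma^{-1}x$ over the coordinates outside $U$. It is therefore enough to eliminate one coordinate $x_v$. The squares that involve $x_v$ can be written as $c_j(x_v-z_j)^2$, where $c_j>0$ and $z_j$ is a multiple, possibly zero, of one other coordinate. Then
$$\min_{x_v}\sum_jc_j(x_v-z_j)^2=\frac{\sum_{i<j}c_ic_j(z_i-z_j)^2}{\sum_jc_j},$$
and each new square involves at most two coordinates. ∎

Lemma 4 now has an electrical meaning. Suppose that $(X^\top X)^{-1}$ is a grounded Laplacian, and let $S$ be the support of $\beta$. Then $K_S^{-1}$ is the grounded Laplacian of a reduced network on $S$ and the ground. Let $c_e$ and $r_e$ be its conductances and effective resistances. For $e=\{i,j\}$, let $u_e$ be the unit vector along $X_i-X_j$, where the column of the ground is zero. A spanning tree $\mathcal T$ of the reduced network, drawn from the weighted uniform distribution, contains $e$ with probability $c_er_e$. So for $x=X\beta$,
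$$\|x\|^2=\sum_ec_er_e\langle x,u_e\rangle^2=\mathbb E\sum_{e\in\mathcal T}\langle x,u_e\rangle^2 .$$
The trace computation in Lemma 4 is Foster's identity $\sum_ec_er_e=|S|$.

On average, then, the edges of $\mathcal T$ act as an orthonormal basis for the signal, and there are at most $k$ of them. This tree depends on the unknown support, so unlike the tree in [21] it cannot be sampled. We do not need to sample it, since all its possible edges are among the $O(n^2)$ pairs that we search.

### 4.2 Optimal Detection and Regression

**Theorem 11.** *Let $\Sigma$ be any network covariance. Let the design be exact, or random with $N\ge C(\varphi(k)+\log(1/\delta))$. Run the procedures of Section 3 with $q=2$, $\alpha=3$ and any $0<\eta\le\sigma^2$.*

*(a) DistanceTest has risk at most $4\delta$ if $\mu^2\ge C\delta^{-1/2}\sigma^2\psi(k)$.*

*(b) Exchange returns a $Ck$-sparse vector that, with probability at least $1-2\delta$, satisfies*
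$$\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2\,\frac{k\log(en/k)+\log(1/\delta)}{N}.$$

*(c) Let $Z\sim N(0,\Sigma)$. Suppose that $\beta_i^2\operatorname{Var}(Z_i\mid Z_U)\ge C\sigma^2\log(n/\delta)/N$ whenever $\beta_i\neq0$, $i\notin U$ and $|U|\le Ck$. Then Polish with $\lambda=24\lambda_0$ returns $\operatorname{supp}\beta$ in $O(k)$ moves with probability at least $1-3\delta$.*

*The running times are polynomial in $n$, $N$ and $\log(2+\|y\|^2/\eta)$.*

*Proof.* Here $t\le Ck$. Let $s=\min(3t,n)$. We claim that, with probability at least $1-\delta$,
$$\tfrac N2\Sigma_U\preceq K_U\preceq\tfrac{3N}2\Sigma_U\qquad\text{for all }|U|\le s. \tag{1}$$
This is trivial for the exact design. For the random design and $|U|=s$, the matrix $X_U\Sigma_U^{-1/2}$ has independent standard Gaussian entries. Its singular values lie within $\sqrt s+u$ of $\sqrt N$ except with probability $2e^{-u^2/2}$ [8]. A union bound over at most $(en/s)^s$ sets proves (1).

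By (1) and Lemma 10, the matrices $L_U=\frac2N\Sigma_U^{-1}$ show that $X$ has width $(2,3)$ up to size $3t$. Also, $\|Xb\|^2\ge\frac N2\|b\|_\Sigma^2$ for every $s$-sparse $b$. In particular,
$$\|(I-P_U)X_i\|^2\ge\tfrac N2\operatorname{Var}(Z_i\mid Z_U)\qquad\text{for }i\notin U,\ |U|<3t .$$
Condition on $X$ and apply Theorem 6, Corollary 8 and Theorem 9. ∎

By Theorem 1, part (a) is optimal for every exact design, and part (b) is optimal for both designs, when $k\ge2$ and $\delta$ is fixed.

**Remark.** For an exact design we may take $\alpha=1$. Theorem 7 then approximates best subset selection for every response: $52(k+2)$ columns fit as well as the best $k$, up to the tolerance $\eta$.

Factor width two cannot be replaced by three without solving the general problem, for which there is evidence of hardness from lattice problems [11].

**Proposition 12.** *Every positive definite $n\times n$ matrix $\Sigma$ is a principal submatrix of a covariance on $n^2+n$ variables whose inverse has factor width at most three. Consequently, sparse prediction for random designs with an arbitrary known covariance reduces to the case of factor width three, with the same $k$, $N$ and error.*

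*Proof.* Choose $\tau>0$ and a square matrix $A$ with $AA^\top=\Sigma-n\tau^2I$. Let $G_j$ and $\zeta_{ij}$ be independent standard Gaussians. Set $W_{i0}=0$ and
$$W_{ij}=W_{i,j-1}+A_{ij}G_j+\tau\zeta_{ij},\qquad 1\le i,j\le n .$$
The precision form of $(G,W)$ is
$$\sum_jG_j^2+\tau^{-2}\sum_{i,j}(W_{ij}-W_{i,j-1}-A_{ij}G_j)^2,$$
and $(W_{in})_{i\le n}$ has covariance $\Sigma$.

Given a regression sample, draw the additional covariates from their conditional law and pad $\beta$ with zeros. Given a linear predictor in the larger model, take its conditional expectation given the original covariates. The result is linear, and by Jensen's inequality its error is no larger. ∎

## 5 Specific Graph Models

We give three applications. Their proofs are in Appendix B.

### 5.1 Piecewise Constant Activations

In [21] one observes $x+\xi$ on the vertices of a known connected graph. Under the alternative, $\|x\|\ge\mu$ and $x$ changes across at most $\rho$ edges. Let $r_{\max}$ be the largest total effective resistance of the edges across which such a signal changes. The wavelet test succeeds when $\mu^2/\sigma^2=\omega(r_{\max}\log d\,\log^2n)$, where $d$ bounds the degree, and logarithmic factors were saved in [9, 22]. Ordering a uniform spanning tree by depth-first search, a device used in [18], makes this problem the path case of ours.

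**Corollary 13.** *A polynomial-time test asymptotically distinguishes these hypotheses if $\mu^2/\sigma^2=\omega(\psi(1+r_{\max}))$.*

### 5.2 Random Fields with Hidden Factors

By Lemma 10, Theorem 11 allows any number of unobserved vertices. It also allows covariates that are a network field plus independent Gaussian errors, since each such covariate is a pendant vertex. Hidden factors with arbitrary loadings can be handled by searching over larger sets.

**Corollary 14.** *Let the design be random with $\Sigma=\Sigma_0+FF^\top$, where $\Sigma_0$ is a network covariance and $F$ has $r\ge1$ columns. Put $R=r^2(k+r)\log(n/\delta)$ and suppose that $N\ge CR$. Then Exchange with $q=2r+2$, $\alpha=3$ and $\eta\le\sigma^2$ satisfies $\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2R/N$ with probability at least $1-2\delta$.*

The running time is polynomial for each fixed $r$.

### 5.3 Unknown Graphs

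Suppose that we see $N$ samples from $N(0,\Theta^{-1})$ and want to find the nonzero entries of $\Theta$. The model is *$\kappa$-nondegenerate* if $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge.

For maximum degree $d$, the polynomial-time algorithms of [12] use $O(d\kappa^{-2}\log(1/\kappa)\log n)$ samples for attractive models and $O(d\kappa^{-4}\log n)$ for walk-summable models. The same paper shows that $O(\kappa^{-2}\log n)$ samples suffice for attractive models if exhaustive search is allowed. For $\kappa\le1/2$, this many are necessary even when the graph has a single edge [23].

**Corollary 15.** *Given $\kappa\in(0,1)$ and $N\ge C\kappa^{-2}\log(n/\delta)$ samples, the graph of any $\kappa$-nondegenerate walk-summable model can be recovered exactly with probability at least $1-\delta$. The number of operations is bounded by a fixed polynomial in $n$ and $N$.*

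## 6 Discussion

For network designs, ill-conditioning causes no gap between exhaustive search and polynomial time. The reason is that eliminating vertices leaves a network, so Foster's theorem applies to every candidate support. This property fails for interactions among three vertices.

We have not optimized the constants, and each round of our search takes time at least quadratic in $n$. Our class also does not contain all models of small treewidth, so the result complements that of [13]. A method covering both classes, and a running time polynomial in the number of hidden factors, remain open.

## A Proofs for Section 3

We use two elementary facts. For a fixed orthogonal projection $P$ of rank at most $m$,
$$\mathbb E\exp\bigl(\|P\xi\|^2/4\sigma^2\bigr)\le2^{m/2}. \tag{2}$$
If $W,S\subseteq U$, then comparing both fits with $P_Uy$ gives
$$\|P_Wy-P_Sy\|^2\le2\bigl(f(W)-f(U)\bigr)+2\bigl(f(S)-f(U)\bigr). \tag{3}$$

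### A.1 Proof of Lemma 5

Let $U=W\cup S$ and $M=K_U^{-1}$, so that $M_{ii}=d_i^{-2}$. By the Cauchy-Schwarz inequality, $bb^\top\preceq q\operatorname{diag}(bb^\top)$ for every $q$-sparse $b$. Hence
$$M\preceq L_U\preceq q\operatorname{diag}(L_U)\preceq\gamma\operatorname{diag}(M). \tag{4}$$
Inverting (4) gives $\gamma\|Xb\|^2\ge\sum_ib_i^2/M_{ii}$ for every $b$ supported on $U$.

Write $P_Wy=Xw$ with $w$ supported on $W$, and take $b=w-\tilde\beta$. The indices in $S\setminus W$ contribute $\sum\tilde\beta_i^2d_i^2$. Removing $i$ from $W$ increases $f$ by $w_i^2/(K_W^{-1})_{ii}$. The indices in $W\setminus S$ therefore contribute at least
$$\lambda\sum_{i\in W\setminus S}\frac{(K_W^{-1})_{ii}}{M_{ii}} .$$

Let $D=S\setminus W$. Block inversion gives $K_W^{-1}=M_{WW}-E$, where $E=M_{WD}M_{DD}^{-1}M_{DW}$. The matrix $E$ has rank at most $|D|$, and by (4),
$$0\preceq E\preceq M_{WW}\preceq\gamma\operatorname{diag}(M_{WW}).$$
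It follows that $\sum_{i\in W}E_{ii}/M_{ii}\le\gamma|D|$. The contribution of $W\setminus S$ is thus at least $\lambda(|W\setminus S|-\gamma|D|)$. ∎

### A.2 Proof of Theorem 6

Scale so that $\sigma=1$. Write $\psi=\psi(k)$ and $a=16\psi/k$.

We begin with the null. Let $S^*$ maximize $\|P_S\xi\|^2-a|S|$ over all $S\subseteq V$, and put $Y=\|P_{S^*}\xi\|^2$ and $z=\xi-P_{S^*}\xi$. For $|Q|\le q$, maximality gives
$$\|P_Qz\|^2\le\|P_{S^*\cup Q}\,\xi\|^2-Y\le qa .$$
Thus $z\in\mathcal K$ and $\Lambda(\xi)\le Y$. Comparison with the empty set gives $Y\ge a|S^*|$, so
$$e^{Y/8}\le\sum_{S\subseteq V}\exp\bigl(\|P_S\xi\|^2/4-a|S|/8\bigr).$$
By (2), the right side has expectation at most $(1+\sqrt2e^{-a/8})^n$. Jensen's inequality and the bound $\log(1+u)\ge u/(1+u)$ yield
$$\mathbb E\Lambda(\xi)\le12ne^{-a/8}=\frac{12n}{(1+\sqrt n/k)^2}\le12\psi^2 .$$

The function $\Lambda$ is the squared distance to a closed convex set, so its gradient has squared norm $4\Lambda$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Lambda(\xi)\le48\psi^2$. By Chebyshev's inequality,
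$$|\Lambda(\xi)-\Lambda(\xi')|\le9.8\,\psi/\sqrt\delta \tag{5}$$
with probability at least $1-\delta$. This bounds the type I error.

Now let $x=X\beta$ and $S=\operatorname{supp}\beta$. For any $z\in\mathcal K$, Lemma 4 with response $z$ and $T=\emptyset$ gives $\|P_Sz\|^2\le16\gamma\psi$. Hence $|\langle x,z\rangle|\le4\sqrt{\gamma\psi}\,\|x\|$. Expanding $\|x+\xi-z\|^2$ and minimizing over $z\in\mathcal K$, we get
$$\Lambda(x+\xi)\ge\Lambda(\xi)+\|x\|^2+2\langle x,\xi\rangle-8\sqrt{\gamma\psi}\,\|x\| .$$
With probability at least $1-\delta$, we have $\langle x,\xi\rangle\ge-\|x\|\sqrt{2\log(1/\delta)}$. The hypothesis then gives $\Lambda(x+\xi)\ge\Lambda(\xi)+25\psi/\sqrt\delta$. Together with (5), this forces rejection. ∎

### A.3 Proof of Theorem 7

Let $f_0=f(T_0)$, which we may assume is positive. Let $S$ minimize $f$ over sets of size at most $k$, so that $f(S)\le f_0$. For an iterate $T$, write $\Delta=f(T)-f(S)$ and $g=g(T)$. Call $T$ *bad* if $\Delta+kg>\eta$. By step 3, it suffices to show that some iterate is not bad.

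We first show that a round starting at a bad $T$ decreases $f$ by at least $g/2$. Let $Q$ be the inserted set and let $U=T\cup Q\cup S$, so that $|U|\le3t$. By Lemma 4,
$$A:=f(T)-f(U)\le\alpha(k+q)g .$$
Since $T$ is bad, $f(S)-f(U)=A-\Delta\le A+kg$.

Consider any $W\subseteq T\cup Q$ with $|W|>t$ and $f(W)\le f(T)$. By (3),
$$\|P_Wy-P_Sy\|^2\le4A+2kg\le6\alpha(k+q)g .$$
Moreover,
$$|W\setminus S|-\gamma|S\setminus W|\ge t-\gamma k\ge12\gamma^2(k+q).$$
Lemma 5 shows that the cheapest deletion from $W$ costs at most $\alpha g/(2\gamma)=g/(2q)$. The insertion gains $g$, and at most $q$ deletions follow. By induction each of them starts from such a set $W$, so their total cost is at most $g/2$.

Next, Lemma 4 applied to $T\cup S$ gives $\Delta\le\alpha kg$. If $T$ is bad and $\Delta\le0$, then $|\Delta|+\eta<kg$. If $T$ is bad and $\Delta>0$, then $\Delta+\eta<2\Delta+kg\le3\alpha kg$. So if all iterates are bad, then with $\theta=1/(6\alpha k)$,
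$$\Delta_{j+1}\le\Delta_j-\theta\bigl(|\Delta_j|+\eta\bigr)\qquad\text{for }0\le j<3J .$$

While $\Delta_j>0$, the quantity $\Delta_j+\eta$ shrinks by a factor $1-\theta$ in each round. Since $e^{\theta J}\ge1+f_0/\eta$, we obtain $\Delta_J\le0$. From then on, $\eta-\Delta_j$ grows by a factor $1+\theta$ in each round, so
$$\eta-\Delta_{3J}\ge(1+\theta)^{2J}\eta>e^{\theta J}\eta\ge\eta+f_0 .$$
This gives $f(T_{3J})<f(S)-f_0\le0$, a contradiction. ∎

### A.4 Proof of Corollary 8

Let $u=\min(n,t+k)$ and $\nu=\max_{|U|=u}\|P_U\xi\|$. By (2) and a union bound,
$$\nu^2\le4\sigma^2\bigl(u\log(4n/u)+\log(1/\delta)\bigr)$$
with probability at least $1-\delta$.

For a $k$-sparse $b$, put $e_1=\|X\hat\beta-x\|$ and $e_0=\|Xb-x\|$. Theorem 7 gives $\|y-X\hat\beta\|^2\le\|y-Xb\|^2+\eta$. Since $\hat\beta-b$ is $u$-sparse,
$$e_1^2\le e_0^2+2\langle\xi,X(\hat\beta-b)\rangle+\eta\le e_0^2+2\nu(e_0+e_1)+\eta .$$
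Hence $(e_1-\nu)^2\le(e_0+\nu)^2+\eta$, and so $e_1\le e_0+2\nu+\sqrt\eta$. The claim follows because $k\le u\le2t$. ∎

### A.5 Proof of Theorem 9

Let $S=\operatorname{supp}\beta$, and let $\tilde\beta$ be the least squares fit on $S$. For $F$ disjoint from $S$, the difference $f(S)-f(S\cup F)$ equals $\|(P_{S\cup F}-P_S)\xi\|^2$. By (2) and a union bound,
$$f(S)-f(S\cup F)\le\lambda_0|F|\qquad\text{for all such }F, \tag{6}$$
except with probability $\sum_{m\ge1}(\sqrt2\,\delta/3)^m\le\delta$. Similarly, except with probability $\delta$,
$$(\tilde\beta_i-\beta_i)^2\le\lambda_0(K_S^{-1})_{ii}\qquad\text{for all }i\in S. \tag{7}$$
Neither event depends on $\lambda$, and we assume both.

Consider $\Phi(T)=f(T)+\lambda|T|$. Every move decreases $\Phi$, and every insertion decreases it by more than $q\lambda$. By Theorem 7, its initial value is at most $f(S)+\lambda(t+1)$. By (6), every $T$ satisfies $\Phi(T)\ge f(S)+\lambda|T|/2$. So $|T|\le2t+2$ throughout, there are at most $(t+1)/q$ insertions, and there are $O(t)$ moves in all.

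Let $T$ be the final set. Put $D=S\setminus T$, $F=T\setminus S$ and $U=T\cup S$, so that $|U|\le3t$. Since $g(T)\le2q\lambda$, Lemma 4 gives $f(T)-f(U)\le2\gamma\lambda|D|$. With (3) and (6), this yields
$$\gamma\|P_Ty-P_Sy\|^2\le4\gamma^2\lambda|D|+\tfrac12\lambda|F| .$$

Define $d_i$ as in Lemma 5 with $W=T$. For $i\in D$ we have $(K_S^{-1})_{ii}\le d_i^{-2}$. The hypothesis and (7) therefore give
$$|\tilde\beta_i|d_i\ge3\gamma\sqrt\lambda-\sqrt{\lambda_0}\ge\tfrac52\gamma\sqrt\lambda .$$
Every deletion from $T$ costs at least $\lambda$, so Lemma 5 gives
$$\gamma\|P_Ty-P_Sy\|^2\ge\lambda\bigl(|F|-\gamma|D|\bigr)+\tfrac{25}4\gamma^2\lambda|D| .$$
Comparing the two bounds, $\frac12|F|+(\frac94\gamma^2-\gamma)|D|\le0$. Since $\gamma\ge1$, both $F$ and $D$ are empty. ∎

## B Proofs for Section 5

### B.1 Proof of Corollary 13

Draw a uniform spanning tree, list the vertices in depth-first order, and let $X_j$ be the indicator of the first $j$ vertices. Then $(X^\top X)_{ij}=\min(i,j)$, whose inverse is the Laplacian of a grounded path. So $X$ is an exact network design.

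The search traverses each tree edge twice. If $x$ changes across $m$ tree edges, then $x=X\beta$ with $\|\beta\|_0\le2m+1$. An edge lies in the tree with probability equal to its effective resistance, so $m\le r_{\max}/\delta$ with probability at least $1-\delta$.

Apply Theorem 11(a) with $k=\min(n,\lceil2r_{\max}/\delta\rceil+1)$. The function $\psi$ is increasing and concave, so $\psi(k)\le C\delta^{-1}\psi(1+r_{\max})$. Letting $\delta\to0$ slowly enough gives the result. ∎

### B.2 Proof of Corollary 14

Fix $U\subseteq V$. By Lemma 10, $(\Sigma_0)_U^{-1}=B^\top B$, where $B$ has 2-sparse rows. Let $F_U$ consist of the rows of $F$ indexed by $U$, and put
$$A=\begin{pmatrix}BF_U\\ I_r\end{pmatrix},\qquad w=\begin{pmatrix}Bx\\0\end{pmatrix}.$$
Then
$$x^\top\Sigma_U^{-1}x=\min_{z\in\mathbb R^r}\bigl(\|B(x-F_Uz)\|^2+\|z\|^2\bigr)=\frac{\det\bigl([A\ w]^\top[A\ w]\bigr)}{\det(A^\top A)} .$$
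By the Cauchy-Binet formula, the numerator is a sum of squared minors of order $r+1$. Each minor is linear in $r+1$ entries of $w$, and hence in at most $2r+2$ entries of $x$. So $\Sigma_U^{-1}$ has factor width at most $2r+2$.

The proof of (1) did not use the structure of $\Sigma$. The proof of Theorem 11(b) therefore applies, now with $t\le Cr^2(k+r)$. ∎

### B.3 Proof of Corollary 15

We first bound the degrees. Let $\bar\Theta$ be $\Theta$ rescaled to have unit diagonal. As in (4), $0\preceq\bar\Theta\preceq2I$, so every row of $\bar\Theta-I$ has norm at most one. Every degree is therefore at most $k=\min(n-1,\lfloor\kappa^{-2}\rfloor)$.

Let $Z\sim N(0,\Theta^{-1})$ and fix a vertex $i$. Then
$$Z_i=\sum_{j\ne i}\beta_jZ_j+\xi,\qquad\beta_j=-\Theta_{ij}/\Theta_{ii},$$
where $\xi$ is independent of the other coordinates and has variance $\sigma^2=1/\Theta_{ii}$. By Lemma 10, the other coordinates form a random network design.

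We run Exchange and then Polish on this regression, with $q=2$, $\alpha=3$ and failure parameter $\delta'=\delta/(10n)$. Put $\lambda_0=4\sigma^2\log(3n/\delta')$, and stop Polish if it exceeds the bound on moves in Theorem 9. The assumed sample size ensures that (1) holds for the full data matrix with probability at least $1-\delta'$. It remains to choose $\eta$ and $\lambda$ without knowing $\sigma$, and to check the hypothesis of Theorem 9.

To choose $\eta$, we use an observation from [12]: one covariate already removes most of the variance. Write $\Theta$ as a sum of positive semidefinite matrices, one supported on each pair of vertices. For some pair $\{i,j\}$, the corresponding matrix $M$ has $M_{ii}\ge\Theta_{ii}/n$. The vector $b=Me_i/\sqrt{M_{ii}}$ satisfies $bb^\top\preceq M\preceq\Theta$, so $\operatorname{Var}(b^\top Z)\le1$. Since $b_i^2=M_{ii}$, we get $\operatorname{Var}(Z_i\mid Z_j)\le n\sigma^2$. By (1), $f(T_0)\le\frac32Nn\sigma^2$. Thus $\eta=f(T_0)/(2nN)$ is at most $\sigma^2$, and Exchange takes $O(k\log(nN))$ rounds.

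To choose $\lambda$, let $S=\operatorname{supp}\beta$. The variable $f(S)/\sigma^2$ is chi-square with $N-|S|$ degrees of freedom, so it lies in $[0.9N,1.1N]$ with probability at least $1-\delta'$. By (6) and Theorem 7,
$$f(S)-\lambda_0t\le f(\hat T)\le f(S)+\eta .$$
Hence $\hat\sigma^2=f(\hat T)/N$ lies in $[\sigma^2/2,2\sigma^2]$ when $C$ is large enough. The choice $\lambda=32\gamma\hat\sigma^2\log(3n/\delta')$ then lies in $[4\gamma\lambda_0,16\gamma\lambda_0]$.

Finally, let $j$ be a neighbor of $i$, and let $U$ avoid $i$ and $j$, with $|U|<3t$. Since $\operatorname{Var}(Z_j\mid Z_U)\ge1/\Theta_{jj}$, (1) gives
$$\beta_j^2\|(I-P_U)X_j\|^2\ge\frac N2\cdot\frac{\Theta_{ij}^2}{\Theta_{ii}^2\Theta_{jj}}\ge\frac N2\kappa^2\sigma^2\ge9\gamma^2\lambda .$$
By Theorem 9, Polish returns the neighborhood of $i$. A union bound over the vertices completes the proof. ∎
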